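# A Geometric-Mean Threshold for Learning the Size–Weight Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

A size–weight frontier records which synthetic sample sizes $k$ and weights $\lambda$ keep a confidence interval valid on average over tasks. It must be learned from historical tasks whose parameters are themselves uncertain. Existing methods absorb this uncertainty with reference confidence sets, and they remain conservative however many tasks are available. We determine how much of this loss is necessary for intervals centered at a weighted mean.

Suppose the target task has $n$ real responses and each of $J$ historical tasks has $N>n$. Real responses are Gaussian with unknown task-specific means and variances. The task population and the simulator are otherwise arbitrary. If $\lambda k\le\sqrt{nN}$, an explicit reference point is covered with exactly the same probability as the true parameter, and the frontier can be learned with coverage error $J^{-1/2}$. Beyond this hyperbola, the optimal error is $J^{-\arcsin(\rho)/\pi}$ up to logarithmic factors, where $\rho=nN/(\lambda k)^2$. It improves to $J^{-\rho/2+o(1)}$ when $N-n\gg\log J$. For non-Gaussian responses with bounded kurtosis and $N\ge 2n$, the optimal error below the hyperbola has order $J^{-1/2}+n^{-1/2}$.

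## 1 Introduction

Simulated responses can shorten a confidence interval built from a small real sample, but a biased simulator can also destroy its coverage. Huang and Wang (2026) describe this trade-off by a *size–weight frontier*: the boundary of the configurations $(\lambda,k)$ at which $k$ synthetic responses of weight $\lambda$ can safely be pooled with $n$ real ones.

They learn the frontier from historical tasks. The parameters of those tasks are unobserved, so they check whether each candidate interval *contains a reference confidence set*. This gives a distribution-free lower bound on coverage. It also makes the learned frontier conservative by an amount that does not vanish as the number of tasks grows. We ask:

<p align="center"><i>For which sizes and weights can the frontier be learned as though the historical parameters were known, and what is the best possible accuracy elsewhere?</i></p>

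This looks like Gaussian deconvolution, where logarithmic rates are typical. However, the event to be predicted already contains noise, contributed by the target task's own real sample. The answer depends on whether that noise exceeds the noise in a historical mean. The two are equal on the hyperbola $\lambda k=\sqrt{nN}$.

**Main contributions.** On and below the hyperbola, we give an exactly unbiased coverage proxy for Gaussian responses. It needs no reference set, no adjustment of the nominal level, and no knowledge of the variances. Above the hyperbola, we give an explicit extrapolated proxy. The resulting frontier is valid and approaches the oracle frontier at a polynomial rate (Theorem 1).

Matching lower bounds show that the hyperbola is the exact boundary of the parametric rate, and that the optimal exponent beyond it follows an arcsine law (Theorem 2). We also quantify the effect of non-Gaussian responses, sharply below the hyperbola (Theorem 3).

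**Related work.** The closest work is Huang and Wang (2026). It extends Huang, Wu and Wang (2025), who treat $n=0$ and also use a historical sample mean as a proxy, at the cost of halving the nominal miscoverage. Tan and Zrnic (2026) infer the population parameter by dividing the error budget among several confidence statements. These methods apply to more general parameters than ours. They do not identify the threshold or the optimal rates studied here.

Our intervals are linear shrinkage intervals. Armstrong, Kolesár and Plagborg-Møller (2022) calibrate such intervals against the worst prior with given moments, obtaining asymptotic and possibly conservative coverage. Xie (2026) studies posterior-quantile intervals, whose coverage errors vanish at logarithmic rates. Corollary 1 gives exact finite-sample marginal coverage for any prior.

Several ingredients are classical. Adding noise and extrapolating backward is the SIMEX idea of Cook and Stefanski (1994), and Devanarayan and Stefanski (2002) generate that noise from contrasts of replicates. With known error laws, noise in the target can offset measurement error (Delaigle, 2007; Carroll, Delaigle and Hall, 2009). Faridani (2024) obtains polynomial rates for a closely related known-variance problem by spectral cutoff, and we do not claim the exponent $\rho/2$ as new in that setting. Our extrapolation is a Carleman-type continuation formula; see Trefethen (2020) for the role of harmonic measure, and Polyanskiy, Suresh and Wu (2017) for a related statistical use of complex analysis. To our knowledge, the arcsine minimax exponent under unknown variances is new.

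**Notation.** We write $[K]=\{1,\dots,K\}$, $\Phi$ for the standard normal distribution function, and $e_1$ for the first coordinate vector. A positive constant $C$ may change between occurrences.

## 2 Problem Setup

### 2.1 A Motivating Example

Take $n=30$, $N=500$, $\lambda k=50$ and nominal coverage $0.9$. Real responses are $\mathcal N(\theta,1)$. On each task the simulator always returns $\theta+B$, where $B\sim\mathcal N(0,1/50)$ across tasks. Consider intervals of fixed half-width around the pooled mean.

The table gives the smallest half-width accepted as $J\to\infty$. The containment proxies use $z$-intervals as references and the tuning value $\gamma=1/2$ of Huang and Wang (2026).

| Calibration | Half-width |
|---|---|
| Oracle | $1.645/\sqrt{80}=0.184$ |
| Split-sample containment | $1.960\sqrt{1/80+1/470}+0.674/\sqrt{470}=0.268$ |
| Full-sample containment | $1.960\sqrt{1/80+1/2000}+1.960/\sqrt{500}=0.311$ |
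| Real data only | $1.645/\sqrt{30}=0.300$ |

Here containment forfeits most or all of the benefit of augmentation, even with infinitely many historical tasks. Since $50<\sqrt{nN}$, our proxy is unbiased and attains the first row.

### 2.2 Augmented Intervals and Calibration Data

A task is an unobserved pair $(P,Q)$ of distributions on $\mathbb R$, drawn from a population $\Pi$. Let $\theta$ and $\sigma^2$ be the mean and variance of $P$. Given the task, the real responses $Y_i\sim P$ and the synthetic responses $X_i\sim Q$ are all independent.

Fix $n\ge2$. For a configuration $g=(\lambda,k)$ with $\lambda>0$ and $k\ge1$, put $m=\lambda k$ and

$$
\hat\theta=\frac{n\bar Y_n+m\bar X_k}{n+m},\qquad I=[\hat\theta-r,\hat\theta+r],\qquad p(g)=\mathbb P(\theta\in I).
$$

The probability averages over both the task and its data. The radius $r\ge0$ may be any function of $g$, the synthetic responses, and the residuals $(Y_i-\bar Y_n)_{i\le n}$.

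**Example 1 (Standard radius).** Let $s_n$ and $\tilde s_k$ be the real and synthetic sample standard deviations, with $\tilde s_1=0$. For constants $c>1$ and $d\ge0$, set

$$
r=\frac{c\sqrt{ns_n^2+\lambda^2k\tilde s_k^2}}{n+m}+\frac{d}{n+m-1}.\tag{1}
$$

This includes the CLT interval of Huang and Wang (2026) at the usual confidence levels, and their empirical Bernstein interval before clipping to the response range.

We observe data from $J$ independent historical tasks drawn from $\Pi$. Each supplies $N>n$ real responses and $K$ synthetic responses. If the real sample sizes differ, take $N$ to be their minimum. A subscript $j$ marks a quantity computed on task $j$. In particular, $I_j$ uses only the first $n$ real responses.

**Assumption 1 (Gaussian real responses).** Almost surely, $P=\mathcal N(\theta,\sigma^2)$ with $\sigma\ge0$.

The joint law of $(\theta,\sigma,Q)$ is unrestricted. Section 4.2 replaces Assumption 1 by a moment condition.

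### 2.3 The Oracle Frontier and the Noise Ratio

Fix $\alpha\in(0,1)$ and weights $0<\lambda_1<\dots<\lambda_M$. Order the grid $\mathcal G=\{\lambda_1,\dots,\lambda_M\}\times[K]$ coordinatewise by $\preceq$. For $f:\mathcal G\to\mathbb R$, define

$$
\mathcal R(f)=\{g\in\mathcal G:\ f(g')\ge1-\alpha\text{ for all }g'\preceq g\}.
$$

Then $\mathcal R(p)$ is the region on or below the oracle frontier of Huang and Wang (2026). The difficulty of a configuration is governed by

$$
\rho=\frac{nN}{(\lambda k)^2},\qquad \omega=\frac2\pi\arcsin\big(\min\{\rho,1\}\big)\in(0,1].
$$

## 3 Learning the Frontier without Reference Sets

On each historical task, define a contrast and a family of reference points by

$$
V=\sqrt{\frac{n}{N-n}}\,(\bar Y_n-\bar Y_N),\qquad
\tilde\theta(a)=\frac{n\bar Y_n+m(\bar Y_N-aV)}{n+m},\quad a\ge0.
$$

We estimate coverage by $\hat p(g)=J^{-1}\sum_j\xi_j$, where the score $\xi_j$ takes one of two forms.

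**Matched proxy.** If $\rho\ge1$, set

$$
\xi_j=\mathbf 1\big\{\tilde\theta_j(\sqrt{\rho-1})\in I_j\big\}.\tag{2}
$$

**Extrapolated proxy.** If $\rho<1$, the argument in (2) is imaginary, so we take a signed average over real arguments. Given $\eta\in(0,1]$, let

$$
T=\frac2\pi\log\frac1\eta,\qquad \varphi=\arccos\rho,\qquad
w(t)=\frac{\sin2\varphi}{\pi(\cosh2t-\cos2\varphi)},
$$

and set

$$
\xi_j=\frac12+\eta^{\omega-1}\int_{\mathbb R}\Big[\mathbf 1\big\{\tilde\theta_j(\sqrt{\cosh t-1})\in I_j\big\}-\frac12\Big]\cos(Tt)\,w(t)\,dt.\tag{3}
$$

**Lemma 1 (From reference points to coverage).** *Let Assumption 1 hold. If $\rho\ge1$, then*

$$
\big(\hat\theta-\tilde\theta(\sqrt{\rho-1}),\,r\big)\overset{d}{=}(\hat\theta-\theta,\,r).\tag{4}
$$

*For every $\rho>0$ and $\eta\in(0,1]$,*

$$
|\mathbb E\xi_j-p(g)|\le\tfrac32(1-\omega)\eta^\omega,\qquad |\xi_j-\tfrac12|\le\tfrac12\omega\eta^{\omega-1}.\tag{5}
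$$

*Proof.* The argument is in Appendix A.1. ∎

**Algorithm 1 (Frontier learning with reference points).**

*Input:* calibration data, grid $\mathcal G$, and levels $\alpha,\delta\in(0,1)$.

1. Set $\eta=\sqrt{\log(2KM/\delta)/(2J)}$.
2. For each $g\in\mathcal G$, compute $\hat p(g)$ from (2) or (3), and set $\varepsilon(g)=\frac{3-\omega}{2}\eta^\omega$.
3. Return $\widehat{\mathcal R}=\mathcal R(\hat p-\varepsilon)$.

**Remark 1 (Size of the exact region).** The experiments of Huang and Wang (2026) use $N=500$ and $n=10,30,50$. The corresponding thresholds for $\lambda k$ are about $71$, $122$ and $158$. Even $N=n+1$ permits exact calibration of every $\lambda k\le n$. At $\lambda k=n$, the matched reference point is simply $\bar Y_N$.

**Theorem 1 (Two-sided frontier guarantee).** *Let Assumption 1 hold and suppose $\eta\le1$. With probability at least $1-\delta$, we have $|\hat p-p|\le\varepsilon$ on all of $\mathcal G$, and hence*

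$$
\mathcal R(p-2\varepsilon)\subseteq\widehat{\mathcal R}\subseteq\mathcal R(p).
$$

*Proof.* The argument is in Appendix A.2. ∎

The right inclusion makes any configuration chosen from $\widehat{\mathcal R}$ valid. The left inclusion bounds the conservativeness. In particular, if no configuration has coverage exactly $1-\alpha$, then for large $J$ the learned and oracle frontiers coincide with probability at least $1-\delta$. When $\lambda k\le\sqrt{nN}$, the margin $\varepsilon(g)=\eta$ is the Hoeffding margin one would use if every $\theta_j$ were observed.

Identity (4) also permits split conformal calibration (Vovk, Gammerman and Shafer, 2005), although no historical parameter is ever seen.

**Corollary 1 (Exact finite-sample coverage).** *Let Assumption 1 hold with $\sigma,r>0$ almost surely. Fix $g$ with $\lambda k\le\sqrt{nN}$, and suppose $\ell=\lceil(1-\alpha)(J+1)\rceil\le J$. Let $\hat q$ be the $\ell$-th smallest of the scores $|\hat\theta_j-\tilde\theta_j(\sqrt{\rho-1})|/r_j$. For an independent target task,*

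$$
\mathbb P\big(|\hat\theta-\theta|\le\hat q\,r\big)=\frac{\ell}{J+1}.
$$

*Proof.* The argument is in Appendix A.2. ∎

## 4 Optimality and Robustness

Throughout this section, $r$ is the standard radius (1).

### 4.1 The Threshold and the Arcsine Law

Define the minimax error

$$
\mathcal E_J(g)=\inf_{\check p}\sup_\Pi\mathbb E|\check p-p(g)|.
$$

The infimum is over all estimators based on the calibration data, and the supremum is over populations satisfying Assumption 1. When $\rho<1$ we assume $k\ge2$, which is automatic if $\lambda\le1$.

**Theorem 2 (Minimax rates).** *For all $n,N,g,J$,*

$$
\mathcal E_J(g)\le\frac{3-\omega}{2}(4J)^{-\omega/2}.\tag{6}
$$

*Moreover, the following hold.*

**(a)** *If $\lambda k\le\sqrt{nN}$, then $\frac1{16\sqrt J}\le\mathcal E_J(g)\le\frac1{2\sqrt J}$.*

**(b)** *If $\lambda k>\sqrt{nN}$ and $n,N,g$ are fixed, there is a constant $C$ such that, for all large $J$,*

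$$
\frac{J^{-\arcsin(\rho)/\pi}}{C(\log J)^{3N+4}}\le\mathcal E_J(g)\le\frac32J^{-\arcsin(\rho)/\pi}.
$$

**(c)** *If $\lambda k>\sqrt{nN}$, then $\mathcal E_J(g)\ge J^{-\rho/2}/(C\log J)$ for all $J\ge2$, where $C$ depends only on $c$. If $n,N,g$ vary with $J\to\infty$ so that $\rho\to\rho_0\in(0,1)$ and $\log J=o(N-n)$, then*

$$
\mathcal E_J(g)=J^{-\rho_0/2+o(1)}.
$$

*Proof.* The argument is in Appendix A.3. ∎

The lower bound in (c) uses tasks with one common variance, so unknown variances do not cause the threshold. They do change the exponent beyond it. At $\lambda k=\sqrt{2nN}$, the exponent is $1/4$ when $N-n\gg\log J$ and $1/6$ when $N$ is fixed.

These limits also bind procedures that output a frontier without estimating coverage.

**Corollary 2 (Unavoidable conservativeness).** *Fix $n,N,\mathcal G$ and $g\in\mathcal G$. Let $b_J=J^{-1/2}$ if $\rho\ge1$, and $b_J=J^{-\omega/2}(\log J)^{-3N-4}$ otherwise. There is a constant $C$ such that the following holds for all large $J$.*

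*Suppose a rule $\check{\mathcal R}$ satisfies $\mathbb P(\check{\mathcal R}\subseteq\mathcal R(p))\ge0.9$ for every population that obeys Assumption 1 and has valid real-only coverage. Then, for some such population,*

$$
\min_{g'\preceq g}p(g')\ge1-\alpha+b_J/C\qquad\text{but}\qquad\mathbb P(g\notin\check{\mathcal R})\ge0.4.
$$

*Proof.* The argument is in Appendix A.4. ∎

Since $\varepsilon$ is nondecreasing along $\preceq$, Algorithm 1 includes $g$ with probability at least $1-\delta$ once this margin reaches $2\varepsilon(g)$. It is therefore optimal at every configuration, up to logarithmic factors.

### 4.2 Non-Gaussian Responses

For $\kappa\ge2$, let $\mathcal P_\kappa$ be the class of populations in which almost every task satisfies $\mathbb E_P(Y-\theta)^4\le\kappa\sigma^4$.

**Theorem 3 (Bounded kurtosis).** *Suppose $N\ge2n$, and put $\Delta=9(2+c)\sqrt{\kappa/n}$.*

**(a)** *Theorem 1 holds for every $\Pi\in\mathcal P_\kappa$ if Algorithm 1 uses*

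$$
\eta=\sqrt{\frac{\log(2KM/\delta)}{2J}}+\Delta\le1,\qquad \varepsilon(g)=\frac{3-\omega}{2}\eta^\omega+\Delta.
$$

**(b)** *If $\lambda k\le\sqrt{nN}$, the minimax error over $\mathcal P_\kappa$ lies between*

$$
\max\Big\{\frac1{16\sqrt J},\frac1{4\sqrt n}\Big\}\qquad\text{and}\qquad\frac1{2\sqrt J}+2\Delta.
$$

*Proof.* The argument is in Appendix A.5. ∎

The $n^{-1/2}$ lower bound already holds for binary responses, however large $N$ and $J$ are. Some distributional assumption is thus necessary for exact calibration.

## 5 Discussion

The geometric mean of the target and historical sample sizes is the largest effective synthetic sample size that can be calibrated at the parametric rate without assumptions on the simulator. Larger configurations remain learnable, with an exponent that tends to zero as $\lambda k/\sqrt{nN}$ grows.

The results concern weighted means and task-marginal coverage. Containment applies to general parameters and gives distribution-free one-sided validity at small $n$, where the constant in Theorem 3 is too large to be useful. We have not evaluated the new proxies on survey data.

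Our lower bounds above the hyperbola use a discrete simulator whose spread is much larger than $\sigma$, so structural assumptions on the simulator may enlarge the exact region. The logarithmic factor in Theorem 2(b), and the exponent when $N-n$ is comparable to $\log J$, remain open.

## Appendix A: Proofs

We repeatedly use the inversion formula

$$
\Phi(x/\sqrt y)-\frac12=\frac1\pi\int_0^\infty\frac{\sin tx}{t}e^{-yt^2/2}\,dt,\qquad y>0.\tag{7}
$$

### A.1 Proof of Lemma 1

Let $\mathcal F$ be generated by the task, the synthetic responses, and the residuals of the first $n$ real responses. The radius is $\mathcal F$-measurable. Given the task, $(\bar Y_n,\bar Y_N)$ is independent of those residuals. Hence, given $\mathcal F$, the variables $\bar Y_N-\theta$ and $V$ are independent $\mathcal N(0,\sigma^2/N)$. We have

$$
\frac{n+m}{m}(\hat\theta-\theta)=\bar X_k-\theta+\frac nm(\bar Y_n-\theta),\qquad
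\frac{n+m}{m}\big(\hat\theta-\tilde\theta(a)\big)=\bar X_k-\bar Y_N+aV.
$$

Both expressions are conditionally normal with mean $\bar X_k-\theta$. Their variances are $\rho\sigma^2/N$ and $(1+a^2)\sigma^2/N$. This proves (4), and also (5) for $\rho\ge1$.

Now suppose $\rho<1$. Define

$$
D_\pm=\frac{\sqrt N}{\sigma}\Big(\theta-\bar X_k\pm\frac{n+m}{m}r\Big),\qquad
H(y)=\mathbb E\big[\Phi(D_+/\sqrt y)-\Phi(D_-/\sqrt y)\big].\tag{8}
$$

On $\{\sigma=0\}$, the integrand is interpreted as $\mathbf 1\{\theta\in I\}$. Then

$$
p(g)=H(\rho),\qquad \mathbb P\big(\tilde\theta(a)\in I\big)=H(1+a^2).
$$

For complex $z$ with $|\arg z|\le\pi/4$, we have $\operatorname{Re}(z+s)^2\ge s^2$ for all $s\ge0$. Therefore

$$
|1-\Phi(z)|=\frac1{\sqrt{2\pi}}\Big|\int_0^\infty e^{-(z+s)^2/2}\,ds\Big|\le\frac12.
$$

It follows that $|\Phi(D/\sqrt y)-\mathbf 1\{D\ge0\}|\le1/2$ for real $D$ and nonzero $y$ with $\operatorname{Re}y\ge0$. By dominated convergence, $H$ is analytic in the open right half-plane and continuous on its closure except possibly at $0$. Throughout this set, $|H-1/2|\le3/2$.

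The map $\cosh$ sends the strip $0<\operatorname{Im}z<\pi/2$ into the right half-plane. Thus

$$
F(z)=\big[H(\cosh z)-\tfrac12\big]e^{iT(z-i\varphi)}
$$

is bounded and analytic in the strip, and $F(i\varphi)=p(g)-1/2$.

Apply the Poisson formula for the strip at $i\varphi$. Harmonic measure has density $w$ on the real axis, with total mass $1-2\varphi/\pi=\omega$. Since $e^{T\varphi}=\eta^{\omega-1}$ and $H(\cosh t)w(t)$ is even, the real axis contributes exactly $\mathbb E\xi_j-1/2$.

The upper boundary has mass $1-\omega$, and on it $|F|\le\frac32e^{-T(\pi/2-\varphi)}=\frac32\eta^\omega$. This proves the bias bound. The range bound follows from $\int w=\omega$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

By (5), the independent scores lie in an interval of length $\omega\eta^{\omega-1}$. Hoeffding's inequality gives

$$
\mathbb P\big(|\hat p(g)-\mathbb E\hat p(g)|>\omega\eta^\omega\big)\le2e^{-2J\eta^2}=\frac{\delta}{KM}.
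$$

A union bound and the bias bound yield $|\hat p-p|\le\varepsilon$ on $\mathcal G$ with probability at least $1-\delta$. On this event, $p-2\varepsilon\le\hat p-\varepsilon\le p$. Theorem 1 follows because $\mathcal R$ is monotone in its argument.

For Corollary 1, identity (4) shows that the $J$ historical scores and the target score $|\hat\theta-\theta|/r$ are i.i.d. Their law has no atoms, because $\hat\theta-\theta$ is a nondegenerate normal given $\mathcal F$. The rank of the target score is therefore uniform on $[J+1]$. ∎

### A.3 Proof of Theorem 2

**Step 1: The general upper bound.** Take $\eta=(4J)^{-1/2}$. By (5), the standard deviation of $\hat p(g)$ is at most $\omega\eta^{\omega-1}/(2\sqrt J)=\omega\eta^\omega$. Adding the bias proves (6).

**Step 2: Hard pairs and part (a).** Call populations $\Pi_\pm$ satisfying Assumption 1 a *hard pair with gap* $\Gamma>0$ if:

- $p_+(g)-p_-(g)=\Gamma$;
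- the $\chi^2$-divergence between their laws for one task's data is at most $1/(2J)$.

The laws of the full calibration data then have total variation distance at most $\frac12\sqrt{e^{1/2}-1}<\frac12$. Le Cam's two-point inequality gives $\mathcal E_J(g)\ge\Gamma/4$.

Let $B_0$ be the task whose real and synthetic responses are all zero. Its coverage is one. Changing its synthetic responses to a sufficiently large constant gives a task with coverage zero. Mix these two tasks, giving $B_0$ probability $\frac12\pm\frac1{8\sqrt J}$. The divergence is at most $4/(15J)$ and the gap is $1/(4\sqrt J)$. This proves (a).

**Step 3: Isolating one endpoint.**

**Claim 1.** *Let $k\ge2$. Let $G_\pm$ be laws of $(b,u)\in\mathbb R\times(0,\infty)$, and let $f_\pm$ be the corresponding mixtures of $\mathcal N(be_1,2u\,\mathrm{Id}_N)$. Suppose*

$$
\chi^2(f_+\|f_-)\le\frac1{2J},\qquad \Gamma_0:=\int\Phi\big(b/\sqrt{2\rho u}\big)\,d(G_+-G_-)>0.
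$$

*Then there is a hard pair with gap at least $\Gamma_0/(7c)$.*

*Proof.* We use one Bernoulli simulator for all tasks. When $i$ of the $k$ synthetic responses equal one, write $R_i(s_n)=(n+m)r/m$. With $d'=d(n+m)/[m(n+m-1)]$, define

$$
\ell_i=\frac ik-R_i(0)=\frac1k\bigg(i-c\sqrt{\frac{i(k-i)}{k-1}}\bigg)-d',\qquad \ell_*=\min_i\ell_i.
$$

Since $c>1$, we have $\ell_1<\ell_0<\ell_k$. Every minimizer therefore satisfies $0<i<k$ and $i<c^2$. For such $i$ the synthetic sample variance is positive, so $R_i(s)=R_i(0)+O(s^2)$ as $s\to0$.

Choose a minimizer $i_*$ and take $Q=\mathrm{Ber}(i_*/k)$. The synthetic count has mean and mode $i_*$, and variance below $c^2$. By Chebyshev's inequality, some set of at most $4c+1$ values carries probability at least $3/4$. Thus the probability $\pi_*$ that the count is a minimizer satisfies

$$
\pi_*\ge\frac3{4(4c+1)}>\frac1{7c}.
$$

For $\tau>0$, draw $(b,u)\sim G_\pm$ and set $\theta=\ell_*+\tau b$ and $\sigma^2=2N\tau^2u$. Subtracting $\ell_*$ from the real responses, dividing by $\tau\sqrt N$, and rotating gives a vector with law $f_\pm$. The synthetic data are independent of this vector and have the same law under both populations. The divergence condition therefore holds for every $\tau$.

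Let $Z=\sqrt n(\bar Y_n-\theta)/\sigma$, which is standard normal. The event $\theta\in I$ is

$$
\ell_*+\tau\big(b-\sqrt{2\rho u}\,Z\big)\in\big[i/k-R_i(s_n),\ i/k+R_i(s_n)\big].
$$

Hold $(b,u)$ and the standardized real responses fixed, and let $\tau\to0$. Then $s_n=O(\tau)$. If $i$ is not a minimizer, the event eventually fails. If $i$ is a minimizer, its indicator converges almost surely to $\mathbf 1\{b>\sqrt{2\rho u}\,Z\}$. By dominated convergence, the coverage gap tends to $\pi_*\Gamma_0$. A sufficiently small $\tau$ proves the claim. ∎

**Step 4: The lower bound in (b).** We construct a signed measure on variances whose Laplace transform is very small on $[1,\infty)$ and much larger at $\rho$. In this step, constants may depend on $N$ and $\rho$.

For $T\ge1$, consider the real-valued Macdonald function

$$
\mathcal K(u)=\frac12\int_{\mathbb R}e^{-u\cosh s+iTs}\,ds,\qquad u>0.
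$$

Shift the contour to $\operatorname{Im}s=\pi/2-1/T$, take absolute values, and integrate over $u$. This gives

$$
\int_0^\infty|\mathcal K(u)|\,du\le\frac{\pi e^{1-\pi T/2}}{2\sin(1/T)}\le7Te^{-\pi T/2}.
$$

Hence the signed measure

$$
\mu(du)=\frac{e^{\pi T/2}}{7T}\mathcal K(u-1)\mathbf 1\{u>1\}\,du
$$

has total variation norm at most one. Let $L(y)=\int e^{-uy}\mu(du)$. We use the classical integral (Gradshteyn and Ryzhik, 2007, §3.983)

$$
\int_0^\infty\frac{\cos Ts}{\cosh s+\cosh z}\,ds=\frac{\pi\sin Tz}{\sinh z\,\sinh\pi T},\qquad|\operatorname{Im}z|<\pi.
$$

For $y=\cosh z$ with $|\operatorname{Im}z|<\pi/2$, Fubini's theorem gives

$$
L(y)=\frac{\pi e^{\pi T/2}}{7T\sinh\pi T}\,e^{-y}\,\frac{\sin Tz}{\sinh z}.\tag{9}
$$

Taking $z=i\arccos y$ shows that

$$
L(y)\ge\frac{e^{-\pi T/2}}{CT}\sinh(T\arccos y)\ge0,\qquad0<y\le1.\tag{10}
$$

Next fix a real $y_0\ge1$ and a complex $y$ with $|y-y_0|\le1/(5T^2)$. Write $y=\cosh z$ with $z=z_1+iz_2$ and $z_2\in[0,\pi]$. Then

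$$
2\cos z_2=|y+1|-|y-1|\ge2-2|y-y_0|.
$$

Since $1-\cos z_2\ge2z_2^2/\pi^2$, it follows that $z_2\le1/T$. Therefore $|\sin Tz|\le2T|z|$ and $|\sinh z|\ge2|z|/\pi$. Cauchy's estimate applied to (9) yields

$$
|L^{(l)}(y_0)|\le CT^{2N}e^{-\pi T/2}e^{-y_0},\qquad y_0\ge1,\quad0\le l\le N.\tag{11}
$$

For the mean coordinate, define

$$
\beta(t)=\big[(t-1)(\rho^{-1/2}-t)\big]_+^{N+1},\qquad h(b)=A\int_0^\infty\beta(t)\sin(tb)\,dt.
$$

The function $\beta$ is $C^N$ with compact support, and $N\ge3$. Thus $h(b)=O(|b|^{-3})$. Choose $A>0$ so that $\int|h|=1$. The function $h$ is odd, and Fourier inversion gives $\int h(b)\sin(tb)\,db=\pi A\beta(t)$ for $t>0$.

The signed measure $h(b)\,db\,\mu(du)$ has total mass zero. Its positive and negative parts have a common mass of at most $1/2$. Complete both to probability measures $G_\pm$ by adding the same multiple of the law of $(0,1/(2Z^2))$, where $Z\sim\mathcal N(0,1)$.

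The added component has weight at least $1/2$ and generates a standard Cauchy vector in $\mathbb R^N$. Consequently,

$$
f_-(x)\ge C^{-1}(1+|x|^2)^{-N}.
$$

The Fourier transform of $f_+-f_-$ is

$$
\zeta\longmapsto i\pi A\operatorname{sign}(\zeta_1)\,\beta(|\zeta_1|)\,L(|\zeta|^2).
$$

It vanishes unless $|\zeta|\ge1$. By (11), its derivatives of order at most $N$ are bounded by

$$
CT^{2N}e^{-\pi T/2}(1+|\zeta|)^Ne^{-|\zeta|^2}.
$$

Plancherel's theorem now gives

$$
\chi^2(f_+\|f_-)\le C\int(1+|x|^2)^N(f_+-f_-)^2\,dx\le CT^{4N}e^{-\pi T}.\tag{12}
$$

To compute the gap, use (7). Fubini's theorem applies because $u\ge1$ on the support of $\mu$ and $\int|bh(b)|\,db<\infty$. We obtain

$$
\Gamma_0=A\int_1^{\rho^{-1/2}}\frac{\beta(t)}{t}L(\rho t^2)\,dt.
$$

The integrand is nonnegative by (10). For large $T$ and $t\in[1+1/T,1+2/T]$, we have $\beta(t)\ge T^{-N-1}/C$ and $\arccos(\rho t^2)\ge\arccos\rho-C/T$. Restricting the integral to this interval gives

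$$
\Gamma_0\ge C^{-1}T^{-N-3}e^{-T\arcsin\rho}.\tag{13}
$$

Finally take $T=\pi^{-1}[\log J+(4N+1)\log\log J]$. For large $J$, the bound (12) is at most $1/(2J)$, while (13) is at least $C^{-1}J^{-\omega/2}(\log J)^{-3N-4}$. Claim 1 and (6) complete the proof of (b).

**Step 5: The lower bound in (c).** Put $s=1+\log(16J)$ and fix $u=s/2$. Under $G_\pm$, let $b$ have density $1\pm\sin b$ relative to $\mathcal N(0,s^2)$.

Only the first coordinate $W$ of the observation is informative. Under the unperturbed prior, $b\mid W$ is normal with variance $s^2/(s+1)\ge s-1$. Thus

$$
|\mathbb E[\sin b\mid W]|\le e^{-(s-1)/2}=\frac1{4\sqrt J}.
$$

The densities $f_\pm$ equal the unperturbed density times $1\pm\mathbb E[\sin b\mid W]$. Hence $\chi^2(f_+\|f_-)\le1/(3J)$. By (7),

$$
\Gamma_0=\frac1\pi\int_0^\infty\frac{e^{-s^2(t-1)^2/2}-e^{-s^2(t+1)^2/2}}{t}\,e^{-\rho st^2/2}\,dt\ge\frac{e^{-\rho s/2}}{2\pi s}.
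$$

The inequality follows by restricting the positive integrand to $[1-1/s,1]$. Claim 1 gives the lower bound.

**Step 6: The upper bound in (c).** Let $\nu=N-n$ and $T=\sqrt{\log J}$, so that $\zeta:=T/\sqrt\nu\to0$.

Consider the subspace of $\mathbb R^N$ orthogonal to the constant vector and to the residual space of the first $n$ responses. It has dimension $\nu$. Let $\mathbf V$ be the orthonormal coordinates of the real data in this subspace, divided by $\sqrt N$. Set

$$
S=\frac{|\mathbf V|}{\sqrt\nu},\qquad W_\pm=\bar Y_N-\bar X_k\pm\frac{n+m}{m}r.
$$

For $U$ uniform on the unit sphere of $\mathbb R^\nu$, let $\psi(x)=\mathbb E\exp\big(x\sqrt{(1-\rho)\nu}\,U_1\big)$. This function increases on $[0,\infty)$. Since $\mathbb EU_1^{2l}\le(2l-1)!!/\nu^l$, it satisfies $\psi(x)\le e^{(1-\rho)x^2/2}$. Define

$$
\Psi_\pm=\frac1\pi\int_0^T\frac{\sin(xW_\pm/S)}{x}\psi(x)\,dx.
$$

We estimate $p(g)$ by averaging $\Psi_+-\Psi_-$ over tasks. When $S=0$, almost surely $\sigma=0$, and we use the exact score $\mathbf 1\{\bar Y_N\in I\}$ instead.

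Integrals of $\sin(x)/x$ over subintervals of $[0,\infty)$ are bounded by $\pi$ in absolute value. The second mean value theorem therefore gives $|\Psi_\pm|\le\psi(T)\le J^{(1-\rho)/2}$. So the estimator has standard deviation at most $2J^{-\rho/2}$.

For the bias, condition on $\mathcal F$ and divide $W_\pm$ and $\mathbf V$ by $\sigma/\sqrt N$, which leaves $\Psi_\pm$ unchanged. Then $W_\pm\sim\mathcal N(D_\pm,1)$ is independent of $\mathbf V\sim\mathcal N(0,\mathrm{Id}_\nu)$. Also $\psi(tS)=\mathbb E[e^{t\sqrt{1-\rho}\,\mathbf V_1}\mid S]$. Substituting $x=tS$ and tilting the law of $\mathbf V$ gives

$$
\mathbb E[\Psi_\pm\mid\mathcal F]=\frac1\pi\int_0^\infty\frac{\sin tD_\pm}{t}e^{-\rho t^2/2}\,
\mathbb P\Big(|\mathbf V+t\sqrt{1-\rho}\,e_1|\le\frac{\sqrt\nu\,T}{t}\Big)\,dt.
$$

Fubini's theorem applies because $\mathbb ES^{-1}<\infty$ for $\nu\ge2$. By (7), this expectation differs from $\Phi(D_\pm/\sqrt\rho)-1/2$ by at most

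$$
\int_0^\infty\frac{e^{-\rho t^2/2}}{t}\,\mathbb P\Big(S>\frac Tt-\frac t{\sqrt\nu}\Big)\,dt.
$$

Split the integral at $t_0=T/(1+2\zeta)$. The part above $t_0$ is at most $e^{-\rho t_0^2/2}/(\rho t_0^2)=J^{-\rho_0/2+o(1)}$.

Below $t_0$, use $t/\sqrt\nu\le\zeta$ and the Gaussian concentration bound $\mathbb P(S>1+x)\le e^{-\nu x^2/2}$. With $x=T/t-1-\zeta$, this part is at most

$$
\int_\zeta^\infty e^{-\nu x^2/2}\,dx\le\frac{J^{-1/2}}{T\sqrt\nu}.
$$

These bounds are uniform in $D_\pm$. Since $p(g)=H(\rho)$, part (c) follows. ∎

### A.4 Proof of Corollary 2

Appendix A.3 provides a hard pair $\Pi_\pm$ with gap $\Gamma\ge b_J/C$. We embed it in populations whose frontier is decided at $g$.

Recall that $B_0$ has coverage one at every configuration. Let $B_1$ have $P=\mathcal N(0,1)$ and a simulator that always returns $x>0$. At effective size $m'\ge0$, its coverage is

$$
q(m')=\mathbb P\Big(|\sqrt nZ+m'x|\le c\sqrt n\,s_n+\frac{d(n+m')}{n+m'-1}\Big),
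$$

where $Z$ is standard normal and independent of $s_n$. This function is strictly decreasing. Choose $x$ so that $q(m)\le(1-\alpha)/2$.

Let $\chi>0$ be the minimum of $q(m')-q(m)$ over $m'=0$ and the effective sizes of all $g'\prec g$. Put $w_2=\alpha(1-\alpha)\chi/3$ and

$$
\Pi'_\pm=(1-w_1-w_2)\delta_{B_0}+w_1\delta_{B_1}+w_2\Pi_\pm.
$$

Choose $w_1$ so that the two coverages at $g$ average to $1-\alpha$. Then $\alpha/2\le w_1\le2\alpha/(1+\alpha)$, so all mixture weights are nonnegative. We have

$$
p'_\pm(g)=1-\alpha\pm w_2\Gamma/2.
$$

At every $g'\prec g$, and for the real-only interval, coverage exceeds its value at $g$ by at least $w_1\chi-w_2\ge w_2/2$. Thus both populations have valid real-only coverage, and $\Pi'_+$ has the required margin.

Under $\Pi'_-$, a valid rule includes $g$ with probability at most $0.1$. Mixing in common components cannot increase the total variation distance between the calibration laws. The rule therefore includes $g$ with probability at most $0.6$ under $\Pi'_+$. ∎

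### A.5 Proof of Theorem 3

We use the following consequence of Chen and Shao (2007, Theorem 2.1). Let $\epsilon_i$ be independent, and let $W=\sum_iW_i$, where $W_i$ is a mean-zero function of $\epsilon_i$ and $\operatorname{Var}W=1$. Let $D$ be a function of all the $\epsilon$'s, and let $D_i$ be a function of those other than $\epsilon_i$. Then

$$
\sup_x|\mathbb P(W+D\le x)-\Phi(x)|\le6.1\sum_i\mathbb E|W_i|^3+\mathbb E|WD|+\sum_i\mathbb E|W_i(D-D_i)|.\tag{14}
$$

Define $H_0$ as in (8), with $s_n$ replaced by $\sigma$ in the radius. We claim that

$$
|p(g)-H_0(\rho)|\le\Delta,\qquad
\big|\mathbb P(\tilde\theta(a)\in I)-H_0(1+a^2)\big|\le\Delta\quad\text{whenever }1+a^2\ge\rho.\tag{15}
$$

Condition on the task and the synthetic data. Tasks with $\sigma=0$ contribute no error. Otherwise put $\epsilon_i=(Y_i-\theta)/\sigma$. Each event in (15) has the form

$$
|m(\bar X_k-\theta)+\sigma\sqrt v\,W|\le R(s_n),\qquad W=\sum_{i\le N}a_i\epsilon_i,\quad\sum_ia_i^2=1.
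$$

Here $R(s_n)=(n+m)r$ is $c\sqrt n$-Lipschitz, and $v=m^2y/N\ge n$ with $y=\rho$ or $y=1+a^2$. The coefficients $a_i$ are constant on two blocks of size at least $n$, so $|a_i|\le n^{-1/2}$.

Let $U=s_n^2/\sigma^2$, and let $U_i$ be its value when $\epsilon_i$ is replaced by zero. From

$$
U=\frac1n\sum_{i\le n}\epsilon_i^2-\frac2{n(n-1)}\sum_{i<l\le n}\epsilon_i\epsilon_l
$$

we get $\|U-1\|_2\le\sqrt{2\kappa/n}$ and $\|U-U_i\|_2\le3\sqrt\kappa/n$. For $i>n$, we have $U_i=U$.

The function

$$
f(u)=\frac{R\big(\sigma\sqrt{\max\{u,1/2\}}\big)-R(\sigma)}{\sigma\sqrt v}
$$

is $c$-Lipschitz and vanishes at $1$. Apply (14) with $D=\pm f(U)$ and $D_i=\pm f(U_i)$. Its right-hand side is at most $(6.1+\sqrt2c+3c)\sqrt{\kappa/n}$.

The truncation matters only when $U<1/2$, which has probability at most $2\sqrt{2\kappa/n}$. Each of the two endpoints therefore contributes an error of at most $\Delta/2$. This proves (15).

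The analytic argument in Appendix A.1 applies unchanged to $H_0$. Every value of $a$ used in (2) or (3) satisfies $1+a^2\ge\rho$. Hence

$$
|\mathbb E\xi_j-p(g)|\le\tfrac32(1-\omega)\eta^\omega+\omega\eta^{\omega-1}\Delta+\Delta.
$$

With probability at least $1-\delta$, Hoeffding's inequality bounds the sampling error by $\omega\eta^{\omega-1}(\eta-\Delta)$ simultaneously on $\mathcal G$. Adding the two bounds proves (a). For $\omega=1$, the bias is at most $2\Delta$ and the standard deviation is at most $1/(2\sqrt J)$. This proves the upper bound in (b).

The populations in Step 2 of Appendix A.3 belong to $\mathcal P_\kappa$, which gives the first lower bound.

For the second, take $P=\mathrm{Ber}(\theta)$ with $\theta$ near $1/2$, and a constant simulator. The interval depends only on the number of real successes. Choose the simulator's constant so that, at $\lfloor n/2\rfloor$ successes, the right endpoint equals $1/2$. Since all the intervals are closed,

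$$
p_{1/2}(g)-\limsup_{\theta\downarrow1/2}p_\theta(g)\ge2^{-n}\binom n{\lfloor n/2\rfloor}\ge\frac1{2\sqrt n}.
$$

For fixed $N$ and $J$, the total variation distance between the two calibration laws tends to zero as $\theta\downarrow1/2$. Le Cam's inequality gives the lower bound $1/(4\sqrt n)$. ∎
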